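# Neuron Cloning as a Hidden Symmetry: A Perfect Platonic Representation Theorem for Deep Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic loss of stochastic gradient descent (SGD) forces deep linear networks to learn identical representations. Whether this perfect alignment survives nonlinearity was left open. We prove that it does, for tanh networks of any depth. At every critical point of the entropic loss, each neuron is either silent or a copy of a feature determined by the function that the network computes. If each neuron has a trainable scale, the entropy also fixes the weight of every feature. Two such networks of arbitrary widths that compute the same function from inputs of equal norm then agree in every hidden layer up to an isometry. An ordinary tanh network has no rescaling symmetry, but the number of copies of a neuron acts as an integer-valued scale. This gives a quantized equipartition law and, for generic data, perfect alignment at the global minimum. We also bound the misalignment between networks with different depths and modalities. Finally, for networks with trainable scales and minimal widths, we prove that discrete-time SGD itself converges to the universal representation.

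## 1 Introduction

Independently trained networks often assign similar inner products to the same pairs of inputs. The Platonic Representation Hypothesis (PRH) proposes that they approach a common representation [3]. Ziyin, Xu and Chuang [1] proved an exact version for deep linear networks. Most minima of the training loss are not aligned, but all global minima of the *entropic loss*, which adds the mean squared gradient to the training loss, are.

That proof relies on linearity. A linear network has a large continuous symmetry group, and its hidden layers can be solved for by a singular value decomposition. Yet the experiments of Ref. [1] also show alignment in tanh networks, and its authors leave open why systems without the symmetry behave like systems with it. Ziyin and Chuang [2] pose the question directly. Either perfect alignment is special to linear models, or a hidden mechanism, possibly overparametrization, produces it in nonlinear models too.

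We show that the second alternative holds. Replace a neuron by $m$ copies and divide its outgoing weights evenly among them. The function does not change. The neuron's contribution to the squared activation norm is multiplied by $m$, and its contribution to the squared backpropagated gradient is divided by $m$. Rescaling a linear neuron by $\sqrt m$ has exactly these effects. Thus the entropy sees a rescaling symmetry even when the architecture has none.

**Contributions.** For deep tanh networks, with no genericity condition on the weights, we:

1. Show that all critical points of the entropic loss computing the same function have the same neurons, and reduce the entropy to an explicit function of feature weights (Section 3).
2. Prove the perfect PRH in every hidden layer, with and without a rescaling symmetry, together with a quantized equipartition theorem (Section 4).
3. Extend the alignment to different depths and modalities, and prove convergence of SGD for networks with trainable scales and minimal widths (Section 5).

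All proofs are in the appendix.

## 2 Related Work

**Entropic Loss and Gradient Noise.** The entropic loss originates in the modified losses of Refs. [4, 5]. Ref. [15] showed that SGD moves the Noether charge of a symmetry at a rate given by a gradient imbalance. We use that identity in Theorem 5. Refs. [16, 17] show that label noise reduces sharpness, and Ref. [18] shows that this can make all neurons of a two-layer network replicate one feature. These results do not identify the hidden kernels of a deep nonlinear network.

**Function and Representation.** Ref. [9] describes the manifolds of minima created by duplicated and redundant neurons. Theiss et al. [6] show that adding, duplicating and scaling features changes representational geometry while preserving the function, and study when that geometry still reflects the computation. Yamins and Nayebi [7] show that affine alignment of adjacent layers forces individual axes to match, and note that rescaling and redundancy can still change kernel alignment. For linear networks, Ref. [8] shows that robustness to parameter noise restricts this freedom. We determine how the entropy removes it in deep nonlinear networks.

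**Identifiability.** That a reduced tanh network is determined by its function is due to Sussmann [10], Fefferman [11], and in full generality Vlačić and Bölcskei [12]. Ref. [13] studies when the parametrization has full rank. We need a version that includes powers of neurons and nonconstant coefficients. We derive it from Ax's theorem [14] and the pole argument familiar from this literature.

## 3 Effective Entropy of a Nonlinear Network

**Data.** Let $(\xi,y)$ be a bounded random pair, where the support of the latent variable $\xi\in\mathbb R^n$ has nonempty interior. A network sees a *view* $x=\rho(\xi)$, where $\rho$ is a rational map with no real poles. This covers linear views and, by stereographic projection, inputs on a sphere. We regard all activations as analytic functions of $\xi\in\mathbb R^n$.

**Networks.** A network is fully connected, with biases, $D-1\ge1$ hidden layers and an affine output $f$, assumed nonconstant. A hidden neuron $v$ with preactivation $z_v$ outputs
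$$h_v=g_v\phi_v,\qquad \phi_v=\tanh\zeta_v,\qquad \zeta_v=z_v/g_v .$$

- In a **plain** network, $g_v=1$. This is the ordinary tanh network.
- In a **scaled** network, $g_v>0$ is trained. As with ReLU, multiplying a neuron's incoming parameters (including $g_v$) by $\lambda>0$ and its outgoing weights by $1/\lambda$ preserves $f$.

The *mass* of a neuron is $m_v=g_v^2$. The kernel of layer $l$ is $K_l(\xi,\xi')=h_l(\xi)^Th_l(\xi')$.

**Loss.** Let $\ell(f,y)$ be smooth and put $r=\nabla_f\ell$. We assume that the labels are noisy, in the sense that
$$\mathbb E[rr^T\mid\xi]\succ0\quad\text{almost surely.}\tag{1}$$
For the squared loss this holds if $\operatorname{Cov}(y\mid\xi)\succ0$. For cross-entropy with a reference class, it holds if every class has positive conditional probability. The entropic loss of Ref. [1], with batch size one and no weight decay, is
$$F_\eta=L+\tfrac\eta4S,\qquad L=\mathbb E\,\ell,\qquad S=\mathbb E\|\nabla_\theta\ell\|^2 .$$

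**Definition 1.** A network is **stationary** if $S$ has zero derivative there along every smooth curve of parameters that preserves $f$. It is a **ground state** if it minimizes $S$ among the parameters of its architecture that compute $f$.

Ground states are stationary. So is every critical point of $F_\eta$, for every $\eta>0$.

The main example is the **teacher model**, the nonlinear counterpart of the setting of Ref. [1]. Here $\ell=\frac12|f-y|^2$ and $y=f^*(\xi)+\epsilon$. The noise is centered, independent of $\xi$, and has covariance $\Sigma\succ0$. The architecture can compute $f^*$. The global minima of $L$ are then exactly the parameters computing $f^*$, and their ground states are the $\eta\to0^+$ minima studied in Refs. [1, 2].

**The core.** Set all scales to one by absorbing them into the weights. Merge neurons that agree up to sign, absorb constant neurons into biases, and delete neurons with no path to the output. We call the result the *core*. Its depth and its sets $\mathcal C_1,\dots,\mathcal C_{D-1}$ of hidden features $\phi_c=\tanh\zeta_c$ depend only on $f$, up to signs (Appendix A.2). Define the mass of a feature by
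$$m_c=\sum_{v:\ \phi_v=\pm\phi_c}m_v .$$
In a plain network, this is its number of copies.

Let $J_c=\partial f/\partial\phi_c$ be computed by backpropagation in the core, and set
$$G_c=(1-\phi_c^2)^2(r^TJ_c)^2,\qquad \chi_c=\phi_c-\zeta_c(1-\phi_c^2).$$
Treat the output as one node $o$, with $\mathcal C_D=\{o\}$, $m_o=1$, $G_o=|r|^2$ and $a_o=\mathbb E G_o$. Let $\iota=0$ for plain networks and $\iota=1$ for scaled networks. For a hidden feature $c\in\mathcal C_l$ and $c'\in\mathcal C_{l+1}$, define
$$a_c=\mathbb E\big[G_c\,(1+\mathbf 1_{l=1}|x|^2)+\iota\,\chi_c^2\,(r^TJ_c)^2\big],\qquad C_{cc'}=\mathbb E[\phi_c^2G_{c'}].$$
The *effective entropy* is
$$\mathcal S(m)=\sum_c\frac{a_c}{m_c}+\sum_{l=1}^{D-1}\ \sum_{c\in\mathcal C_l,\ c'\in\mathcal C_{l+1}}C_{cc'}\frac{m_c}{m_{c'}} .\tag{2}$$
It does not involve the widths. It is strictly convex and coercive in $\log m$, so it has a unique critical point $m^*$, its minimizer.

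**Theorem 1.** (Universal Neurons) *In a stationary plain or scaled network of any widths, every neuron $v$ of layer $l$ satisfies either $\phi_v=0$ or $\phi_v=\pm\phi_c$ for some $c\in\mathcal C_l$. Every core feature occurs, and*
$$K_l(\xi,\xi')=\sum_{c\in\mathcal C_l}m_c\,\phi_c(\xi)\phi_c(\xi'),\qquad S=\mathcal S(m).$$

The training loss imposes nothing of this kind. At a minimum of $L$, spare neurons may compute arbitrary functions whose effects cancel downstream, and the masses are unconstrained.

## 4 Emergence of Universal Representations and Quantized Equipartition

It remains to determine the masses. With trainable scales, stationarity is enough.

**Theorem 2.** (Perfect Platonic Representation) *Let A and B be stationary scaled networks of arbitrary widths that compute the same function from views with $|x^{\rm A}|=|x^{\rm B}|$. Then, in every hidden layer,*
$$K_l^{\rm A}=K_l^{\rm B}=K_l^*:=\sum_{c\in\mathcal C_l}m^*_c\,\phi_c\otimes\phi_c,\qquad h_l^{\rm A}=U_l^{\rm A}(U_l^{\rm B})^Th_l^{\rm B},$$
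*where $U_l^{\rm A}$ and $U_l^{\rm B}$ have orthonormal columns. Both networks are ground states, and every scaled architecture that can compute the function has a ground state.*

In the teacher model, all global minima of $L$ compute the same function. Hence every local minimum of $S$ among them has the same kernels.

The norm condition holds for normalized inputs and does not require the two views to have the same angles. For example, let the teacher depend on a unit vector $s$, and let $\nu$ be a unit nuisance vector. Every invertible contraction $M$ gives a unit-norm view $x=(Ms,\ \nu\otimes(I-M^TM)^{1/2}s)$. The proof also gives the exact condition: all kernels agree if and only if the numbers $\mathbb E[G_c|x|^2]$, $c\in\mathcal C_1$, agree.

**Networks without symmetry.** In a plain network the masses are positive integers. Call a plain architecture that can compute $f$ *wide* if its widths are at least $\sum_{c\in\mathcal C_l}m_c$ for some minimizer $m$ of $\mathcal S$ over positive integers. An *even cloning* copies the core neurons, divides their outgoing weights evenly among the copies, and sets all other weights and biases to zero.

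**Theorem 3.** (Cloning Symmetry) *The following hold for plain networks.*

1. *A wide architecture has ground states, and their masses minimize $\mathcal S$ over positive integers. In a ground state, each copy $v$ of a feature $c$ satisfies*
$$\left|\frac{\mathbb E\|\nabla_{{\rm in}(v)}\ell\|^2}{\mathbb E\|\nabla_{{\rm out}(v)}\ell\|^2}-1\right|\le\frac1{m_c},\tag{3}$$
*where ${\rm in}(v)$ denotes its incoming weights and bias, and ${\rm out}(v)$ its outgoing weights.*
2. *In the teacher model, fix any teacher and reweight the law of $\xi$ proportionally to $e^{\vartheta\cdot\xi}$. For Lebesgue-almost every $\vartheta\in\mathbb R^n$, the integer minimizer is unique. All ground states of all wide architectures then have identical kernels in every layer, on the given view and on every view of equal norm.*
3. *Every even cloning is a local minimum of $S$ among the parameters computing $f$.*

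Equation (3) is the neuron balance law of Ref. [1], up to a rounding error, in a network without the symmetry from which that law was derived.

Theorems 2 and 3 also show what the symmetry contributes. The ground state is generically universal with or without it. Without it, every choice of multiplicities is a local minimum. With it, every stationary network is a ground state.

One feature of the linear theory does not survive. Different layers of one network are never perfectly aligned, because their features are linearly independent (Lemma 1).

## 5 Implications

### 5.1 Alignment Across Depths and Modalities

We now drop the norm condition and allow different depths. Let A and B use the same loss on paired data $(\xi^{\rm A},y)$ and $(\xi^{\rm B},y)$, each as in Section 3. They *share a trunk of length $T$* if their outputs agree and their top $T$ hidden core layers have the same outgoing weights and the same features, as random variables.

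For example, suppose that the teacher is a tanh network of a variable $s$ whose support has interior, and that $s$ is decoded from each modality by a tanh network. The two decoders may have different depths. The core of the teacher is then a shared trunk.

Number the trunk layers $j=1,\dots,T$. Write $I_c=a_c+\sum_{c^-}C_{c^-c}\,m_{c^-}$, where $c^-$ ranges over the preceding hidden core layer, if there is one. With $\operatorname{osc}=\max-\min$, the mismatch entering the trunk is
$$\Delta=\operatorname{osc}_{c\text{ in trunk layer }1}\ \log\big(I_c^{\rm A}/I_c^{\rm B}\big).$$
Let $\mathrm{CKA}_j$ be the Hilbert–Schmidt cosine of the two kernels of trunk layer $j$, centered or not [21].

**Theorem 4.** (Forgetting the Modality) *Let A and B share a trunk. Suppose that both are stationary scaled networks, or both are wide plain ground states. There are constants $\tau\in(0,1)$ and $b,b'$, depending only on the trunk, the loss and the joint law of the trunk features and labels, with the following properties.*

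1. *If all trunk masses in both networks are at least $\kappa\ge2$, then*
$$\mathrm{CKA}_j\ \ge\ \frac1{\cosh(\delta_j/2)},\qquad \delta_j=\Delta\,\tau^{j-1}+\frac b\kappa .$$
2. *Suppose that the trunk is the whole core of both networks. Suppose also that $|x^{\rm A}|^2/N_{\rm A}$ and $|x^{\rm B}|^2/N_{\rm B}$ lie in $[1,e^\varepsilon]$, where $\varepsilon\le1$ and $N=\min(N_{\rm A},N_{\rm B})\ge1$. Then, in every layer,*
$$1-\mathrm{CKA}_j\le b'\big(\varepsilon^2+N^{-2/D}\big).$$

In the first bound, the contribution of the modality contracts at each shared layer. This agrees with the better alignment of later layers observed in Ref. [1]. The second bound covers high-dimensional views whose norms are large and concentrated, even when $N_{\rm A}$ and $N_{\rm B}$ are very different. Neither bound requires generic data.

### 5.2 Convergence of SGD

The results so far concern the entropic loss. Ref. [2] suggests proving alignment for the training dynamics instead. We do so for scaled networks of minimal width. Their global minima of $L$ have arbitrary masses, so almost none of them is Platonic.

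**Theorem 5.** (SGD Learns the Platonic Representation) *In the teacher model, take a scaled network of widths $|\mathcal C_l|$, and assume that $1$ and the coordinates of $x$ are linearly independent functions. Suppose that gradient flow on $L$ from $\theta_0$ converges to a global minimum. Run SGD from $\theta_0$, with one fresh sample per step and learning rates*
$$\eta_t=\eta\,(1+t)^{-\alpha},\qquad \tfrac13<\alpha\le\tfrac12 .$$
*With probability tending to one as $\eta\to0$, the iterates converge to a ground state. In particular, $K_l(\theta_t)\to K_l^*$ in every layer.*

The hypothesis on $\theta_0$ holds in a neighborhood of every global minimum. The noise covariance is any $\Sigma\succ0$, and the proof uses no diffusion approximation.

## 6 Conclusion

Perfect alignment does not require linearity. In a deep tanh network, the function determines the features, and the entropy removes all other activity and weights the features through Eq. (2). Neuron cloning supplies the rescaling freedom that the architecture lacks.

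The results have three main limitations. Perfect alignment requires the networks to compute the same function, which is automatic at global minima of the teacher model but need not hold for arbitrary targets. Convergence of SGD is proved only for scaled networks of minimal width; for plain networks, Theorem 3(3) suggests that training can stop at nonoptimal multiplicities. Finally, Lemma 1 fails for ReLU and GELU, since $\sigma(z)-\sigma(-z)=z$ for both, so these activations need a further argument.

## A Theory

An analytic function of $\xi$ that vanishes almost surely vanishes identically. Together with (1), this gives
$$\mathbb E[\omega\,(r^TJ)^2]>0\tag{4}$$
whenever $\omega\ge0$ and the vector $J$ are analytic and not identically zero.

### A.1 Independence of Neurons

Let $\mathcal V_0$ be the rational functions of $\xi$ with no real poles. For $l\ge1$, define
$$\mathcal T_l=\{\tanh\zeta:\ \zeta\in\mathcal V_{l-1}\text{ nonconstant}\},\qquad \mathcal V_l=\operatorname{span}(1,\mathcal T_l).$$
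In any network on any view, a function $\phi_v$ of layer $l$ is constant or belongs to $\mathcal T_l$. Let $\mathcal R_l$ be the ring generated by $\mathcal V_0$ and all $\mathcal T_j$ with $j\ne l$.

**Lemma 1.** *If $\phi_1,\dots,\phi_k\in\mathcal T_l$ are distinct up to sign, then $1$ and the powers $\phi_i^p$, $p\ge1$, are linearly independent over $\mathcal R_l$.*

*Proof.* We use Ax's theorem [14, Theorem 3] in the following form. If real-analytic functions $\psi_1,\dots,\psi_d$ on $\mathbb R^n$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\psi_1,\dots,\psi_d,e^{\psi_1},\dots,e^{\psi_d})\ge d+\operatorname{rank}(\partial\psi/\partial\xi).$$

A proposed relation involves finitely many functions. Choose finite sets $Z_j\subset\mathcal V_{j-1}$ of nonconstant functions containing all their preactivations, with $Z_j\subset\operatorname{span}(1,\tanh Z_{j-1})$ for $j\ge2$. Modulo constants, the additive group generated by $2Z_j$ is free. Let the tuple $\psi_j$ be a basis consisting of integer combinations of $2Z_j$. Put $t_j=e^{\psi_j}$ coordinatewise, and $t_0=\xi$. For $\zeta\in Z_j$,
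$$\tanh\zeta=\frac{e^{2\beta}t_j^{\mathbf n}-1}{e^{2\beta}t_j^{\mathbf n}+1}\tag{5}$$
for some real $\beta$ and nonzero integer vector $\mathbf n$. In particular, the entries of $\psi_j$ lie in $\mathbb R(t_{j-1})$.

We show by induction on $j$ that the entries of $t_0,\dots,t_j$ are algebraically independent. This is clear for $j=0$. Assume it for $j-1$. If $\sum_{i\le j}q_i\cdot\psi_i$ is constant for rational vectors $q_i$, then each summand is constant, because the summands are rational in disjoint sets of independent variables. Hence all $q_i=0$.

Let $d$ be the total number of entries of $\psi_1,\dots,\psi_j$. For all but countably many real $\lambda$, adjoining $\lambda\xi_1,\dots,\lambda\xi_n$ preserves $\mathbb Q$-independence modulo constants. Ax's theorem then gives transcendence degree at least $d+2n$. The field in question is generated by the $d+2n$ entries of $\xi,e^{\lambda\xi},t_1,\dots,t_j$. These are therefore algebraically independent, which completes the induction.

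The proposed relation is thus an identity of rational functions in independent variables, and its coefficients do not involve $t_l$. If it is nontrivial, we can specialize the other variables to obtain a nontrivial relation with real coefficients. Substitute $t_l=e^{2\omega s}$, where $\omega$ has $\mathbb Q$-independent entries. By (5), $\phi_i$ becomes $\tanh(\alpha_is+\beta_i)$. After sign changes, all $\alpha_i$ are positive and the pairs $(\alpha_i,\beta_i)$ are distinct.

Among the indices that occur in the relation, take one with the largest $\alpha_i$. Its pole $s=(-\beta_i+\mathrm i\pi/2)/\alpha_i$ is not a pole of any other occurring function. Indeed, a smaller $\alpha$ puts all poles farther from the real axis, and an equal $\alpha$ gives a different real part. The highest power of $\phi_i$ therefore cannot cancel, a contradiction. ∎

### A.2 The Core and the Entropy Decomposition

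Use the normalized weights $w_{v'v}=W_{v'v}g_v/g_{v'}$ and biases $\beta_v=b_v/g_v$, with $g=1$ on inputs and outputs. Then $\zeta_{v'}=\sum_vw_{v'v}\phi_v+\beta_{v'}$, with $x$ in place of $\phi$ at the input. The function $f$ depends only on the normalized parameters.

Changing the sign of a neuron is an orthogonal symmetry that preserves $S$ and the kernels. We therefore fix one sign for each pair $\pm\phi\in\mathcal T_l$ and assume that all neurons use it. The *class* $[\phi]$ is the set of neurons with $\phi_v=\phi$.

By Lemma 1, each element of $\mathcal V_l$ has a unique expansion in $1$ and these representatives, and different spaces $\mathcal V_l$ share only constants. Thus $f$ determines $D$. Let $\mathcal C_{D-1}$ be the features in the expansion of $f$. Recursively, let $\mathcal C_l$ be the features in the expansions of the $\zeta_{c'}$, $c'\in\mathcal C_{l+1}$. The coefficients $w_{c'c}$ of these expansions are the weights of the core.

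In the last hidden layer, $J_c$ is the nonzero coefficient of $\phi_c$ in $f$. In lower layers,
$$J_c=\sum_{c'}w_{c'c}(1-\phi_{c'}^2)J_{c'}.$$
So $J_c$ is a polynomial in features of higher layers. Applying Lemma 1 to the coefficient of $\phi_{c'}^2$ shows inductively that $J_c\ne0$.

By (4), all $a_c$ and $C_{cc'}$ are positive. In $u=\log m$, the function $\mathcal S$ is a sum of exponentials of linear forms, and the terms $a_ce^{-u_c}$ make its Hessian positive definite. On a sublevel set, these terms bound the masses from below. The remaining terms bound them from above, starting at the output. Hence $\mathcal S$ is coercive.

Now take any network computing $f$, and let $J_v=\partial f/\partial\phi_v$ in that network. We claim that
$$\sum_{v\in[\phi]}J_v=\begin{cases}J_c&\text{if }\phi=\phi_c\text{ is a core feature},\\0&\text{otherwise.}\end{cases}\tag{6}$$
In the last hidden layer, this is uniqueness of the expansion of $f$. In a lower layer,
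$$\sum_{v\in[\phi]}J_v=\sum_{v'}\Big(\sum_{v\in[\phi]}w_{v'v}\Big)(1-\phi_{v'}^2)J_{v'}.$$
The inner sum is the coefficient of $\phi$ in $\zeta_{v'}$. It depends only on the class of $v'$, and vanishes if $v'$ is constant. Grouping the $v'$ by class proves (6) by downward induction. Since $J_c\neq0$, every core feature occurs in the network.

Put $J_v^\circ=(m_v/m_c)J_c$ for a copy of $c$, and $J_v^\circ=0$ for every other hidden neuron. Define $\chi_v$ as for core features. For $v$ in layer $l=l(v)$, put
$$P_{l-1}=1+|h_{l-1}|^2,\qquad \Omega_v=(1-\phi_v^2)^2P_{l-1}+\iota\chi_v^2>0,$$
where $h_0=x$.

**Lemma 2.** *Every network satisfies $S=\mathcal S(m)+S_1+S_2$, where*
$$S_1=\sum_v\frac1{m_v}\mathbb E\Big[\Omega_v\big(r^T(J_v-J_v^\circ)\big)^2\Big],\qquad S_2=\sum_{v\text{ not a core copy}}\ \sum_{c'\in\mathcal C_{l(v)+1}}\frac{m_v}{m_{c'}}\mathbb E[\phi_v^2G_{c'}].$$

*Proof.* We have $\partial\ell/\partial h_v=r^TJ_v/g_v$, $\partial h_v/\partial z_v=1-\phi_v^2$ and $\partial h_v/\partial g_v=\chi_v$. Hence
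$$S=\sum_v\frac1{m_v}\mathbb E\big[\Omega_v(r^TJ_v)^2\big]+\mathbb E\big[|r|^2P_{D-1}\big].\tag{7}$$
Expand $J_v=J_v^\circ+(J_v-J_v^\circ)$. Within a core class, $\Omega_v$ and $J_v^\circ/m_v$ do not depend on $v$, and $\sum_v(J_v-J_v^\circ)=0$ by (6). So the cross terms vanish. The squares of the differences give $S_1$.

In the remaining terms, split $|h_l|^2=\sum_vm_v\phi_v^2$ into core copies and other neurons. The other neurons contribute $S_2$, and what is left is $\mathcal S(m)$. ∎

Given an assignment of neurons and masses to the core features, set $w_{v'v}=w_{c'c}\,m_v/m_c$ for copies $v$ of $c$ and $v'$ of $c'$, and likewise at the output. Copy the first-layer weights and all biases of the core. Give unassigned neurons zero weights and bias. This is the even cloning. It computes $f$ and has $J_v=J_v^\circ$, so $S=\mathcal S(m)$.

### A.3 Proof of Theorem 1

By Lemma 2 and (4), it suffices to show that $S_1=S_2=0$ at a stationary network.

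Suppose that $S_1>0$, and let $l$ be the lowest layer contributing to it. Move the outgoing weights of layer $l$ linearly in a parameter $t$, so that at $t=1$ they equal
$$\tilde w_{v'v}=\frac{m_v}{\sum_{\bar v\in[\phi_v]}m_{\bar v}}\sum_{\bar v\in[\phi_v]}w_{v'\bar v}$$
for nonconstant neurons $v$. For constant neurons, take $\tilde w_{v'v}=0$ and compensate in the next biases. This curve preserves every $\phi_v$, and hence $f$, $\mathcal S(m)$ and $S_2$.

The terms of $S_1$ above layer $l$ do not change. In layer $l$, Eq. (6) shows that $J_v-J_v^\circ$ is multiplied by $1-t$. The terms below layer $l$ are smooth, nonnegative and zero at $t=0$, so their derivatives vanish there. Thus $dS/dt<0$ at $t=0$, contradicting stationarity. Hence $S_1=0$.

Suppose next that $S_2>0$. Take the highest layer $l$ containing a neuron that is neither zero nor a core copy, and write its function as $\phi=\tanh\zeta$.

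- If $\phi$ is nonconstant, multiply the incoming weights and biases of its whole class by $1-t$. Each neuron $v'$ of the next layer is zero, a core copy or an output. So $\phi$ does not occur in $\zeta_{v'}$, which means $\sum_{v\in[\phi]}w_{v'v}=0$. The next layer is therefore unchanged.
- If $\phi$ is constant, scale that neuron's incoming weights and bias in the same way, and compensate in the next biases.

Both curves preserve $f$. For small $|t|$ they also preserve the set of core copies, so $\mathcal S(m)$ is constant. The term $S_1$ is smooth, nonnegative and zero at $t=0$, so its derivative vanishes. Finally,
$$\frac{d}{dt}\Big|_{t=0}\tanh^2((1-t)\zeta)=-2\zeta\phi(1-\phi^2)$$
is nonpositive and not identically zero. By (4), $dS_2/dt<0$, again a contradiction. ∎

### A.4 Proof of Theorem 2

Take a stationary scaled network. Multiply the masses of all copies of one feature $c$ by $e^t$, keeping the normalized parameters fixed. This preserves $f$, all $\phi_v$ and $J_v$, and the ratios $m_v/m_c$. Hence $S_1=S_2=0$ along the curve, and stationarity gives $\partial\mathcal S/\partial\log m_c=0$. Therefore $m=m^*$, and the network is a ground state by Lemma 2.

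Any architecture that can compute $f$ has a neuron for each core feature, by (6). It therefore contains an even cloning with masses $m^*$, which is a ground state.

The view enters (2) only through the numbers $\mathbb E[G_c|x|^2]$, $c\in\mathcal C_1$. So A and B have the same $m^*$. Let $U_l$ have entry $\pm g_v/\sqrt{m_c^*}$ at $(v,c)$ when $\phi_v=\pm\phi_c$, and zero otherwise. Its columns are orthonormal, and Theorem 1 gives
$$h_l=U_l\big(\sqrt{m_c^*}\,\phi_c\big)_{c\in\mathcal C_l}.$$
Both identities in the theorem follow.

For the converse stated after the theorem, the kernels determine $m^*$ by Lemma 1. The critical point equation $a_c=(m_c^*)^2\sum_{c'}C_{cc'}/m^*_{c'}$ then determines $a_c$ for $c\in\mathcal C_1$. ∎

### A.5 Proof of Theorem 3

*Part 1.* Integer minimizers exist by coercivity. Lemma 2 gives $S\ge\mathcal S(m)$, and an even cloning attains the integer minimum in a wide architecture. This proves the first claim.

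Put $O_c=\sum_{c'}C_{cc'}/m_{c'}$, and let $I_c$ be as in Section 5.1. As a function of $m_c$ alone, $\mathcal S$ equals $I_c/m_c+O_cm_c$ plus a constant. Comparing with $m_c+1$, and with $m_c-1$ when $m_c>1$, gives
$$m_c(m_c-1)\le I_c/O_c\le m_c(m_c+1).\tag{8}$$
Since $J_v=J_c/m_c$, the mean squared incoming and outgoing gradients of a copy are $I_c/m_c^2$ and $O_c$. This proves (3).

*Part 2.* In the teacher model, $\mathcal S(m)=\mathbb E\,s_m(\xi)$ with $s_m=\sum_{l=1}^DP_{l-1}Q_l$. Here $P_0=1+|x|^2$, $Q_D=\operatorname{Tr}\Sigma$, and for hidden layers
$$P_l=1+\sum_{c\in\mathcal C_l}m_c\phi_c^2,\qquad Q_l=\sum_{c\in\mathcal C_l}\frac{(1-\phi_c^2)^2J_c^T\Sigma J_c}{m_c}.$$
Let $m\ne m'$. Take the lowest layer $l$ where they differ, and $c\in\mathcal C_l$ with $m_c\ne m'_c$. In $s_m-s_{m'}$, the terms $P_{j-1}Q_j$ with $j<l$ cancel. What remains is a combination, over $\mathcal R_l$, of $1$ and the second and fourth powers of the features in $\mathcal C_l$. The coefficient of $\phi_c^4$ is
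$$P_{l-1}\,J_c^T\Sigma J_c\,\big(1/m_c-1/m_c'\big)\ne0 .$$
By Lemma 1, $s_m\ne s_{m'}$.

Therefore $\vartheta\mapsto\mathbb E[e^{\vartheta\cdot\xi}(s_m-s_{m'})]$ is the Laplace transform of a nonzero, compactly supported signed measure. It is analytic and not identically zero, so its zero set is null. There are countably many pairs $(m,m')$. For almost every $\vartheta$, the reweighted $\mathcal S$ is thus injective on positive integer vectors. Part 1 and Theorem 1 now give equality of the kernels.

*Part 3.* Let $\theta$ be an even cloning with masses $m$. Suppose that $\theta^k\to\theta$, where each $\theta^k$ computes $f$ and $S(\theta^k)<S(\theta)$. Pass to a subsequence on which it is fixed which neurons are constant, which agree up to sign, and which are copies of which core feature.

Let $v$ be a copy of $c$ in $\theta$. It is nonconstant in $\theta^k$. Every neuron that agrees with it up to sign in $\theta^k$ is, in the limit, a copy of $c$. The sum in (6) over this class, with signs matched to $v$, therefore tends to a positive multiple of $J_c\ne0$. So it is a core class for large $k$, and its feature must be $c$.

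A neuron that is zero in $\theta$ cannot be a core copy along the subsequence. Thus $\theta^k$ has masses $m$. Lemma 2 gives $S(\theta^k)\ge\mathcal S(m)=S(\theta)$, a contradiction. ∎

### A.6 Proof of Theorem 4

*Part 1.* Birkhoff's theorem [19] states that for a matrix $C$ with positive entries there is $\tau<1$ such that
$$\operatorname{osc}\log(Cp/Cp')\le\tau\operatorname{osc}\log(p/p')$$
for all positive vectors $p,p'$, with ratios taken coordinatewise. The matrices $(C_{cc'})$ within the trunk are common to A and B. Choose one $\tau\in(0,1)$ that works for all of them and their transposes.

For stationary scaled networks, $m_c^2=I_c/O_c$. For plain ground states we have (8). In both cases,
$$|2\log m_c-\log I_c+\log O_c|\le2/\kappa .$$
Beyond the first trunk layer,
$$0\le\log I_c-\log\sum_{c^-}C_{c^-c}m_{c^-}\le\frac{b_0}\kappa,\qquad b_0=\max_c\frac{a_c}{\sum_{c^-}C_{c^-c}},$$
with $b_0=0$ if $T=1$.

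Let $d_j$ be the oscillation of $\log(m_c^{\rm A}/m_c^{\rm B})$ over trunk layer $j$, and put $d_{T+1}=0$. Subtract the relations for the two networks and take oscillations. With $\gamma=(8+2b_0)/\kappa$, we get
$$2d_1\le\Delta+\tau d_2+\gamma,\qquad 2d_j\le\tau d_{j-1}+\tau d_{j+1}+\gamma\quad(2\le j\le T).$$
For $b=(4+b_0)/(1-\tau)$, the sequence $\delta_j$ satisfies the reverse inequalities. If $M=\max_{j\le T}(d_j-\delta_j)$ were positive, subtraction would give $2M\le2\tau M$. Hence $d_j\le\delta_j$.

In layer $j$, write $K^{\rm B}=\sum_cK_c$ and $K^{\rm A}=\sum_c\lambda_cK_c$, where $\lambda_c=m_c^{\rm A}/m_c^{\rm B}$. The rank-one kernels $K_c$ have nonnegative inner products, whether or not they are centered. If $\bar\lambda$ is the midpoint of the range of the $\lambda_c$, it follows that
$$\|K^{\rm A}/\bar\lambda-K^{\rm B}\|\le\tanh(d_j/2)\,\|K^{\rm B}\|.$$
The sine of the angle between the kernels is therefore at most $\tanh(d_j/2)$, and its cosine is at least $1/\cosh(d_j/2)$.

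*Part 2.* For $c\in\mathcal C_1$, the ratio $a_c^{\rm A}/(N_{\rm A}\mathbb EG_c)$ lies in $[1,e^\varepsilon+O(1/N)]$, and similarly for B. Thus $\Delta\le2\varepsilon+O(1/N)$.

The trial masses $\lceil N_{\rm A}^{1-l/D}\rceil$ in layer $l$ give $\mathcal S^{\rm A}=O(N_{\rm A}^{1/D})$. Every term of (2) obeys the same bound at a minimizer. The first-layer terms give $m_c\gtrsim N_{\rm A}^{1-1/D}$. The terms $C_{cc'}m_c/m_{c'}$ then give $m_c\gtrsim N_{\rm A}^{1-l/D}$ in layer $l$, by induction.

The same holds for B, so we may take $\kappa\gtrsim N^{1/D}$. For large $N$, Part 1 and the inequality $1-1/\cosh t\le t^2/2$ prove the claim. For bounded $N$, enlarge $b'$. ∎

### A.7 Proof of Theorem 5

Let $w$ collect the normalized weights and biases, and put $u=\log m$. The excess loss $\mathcal E=L-\min L$ depends only on $w$. Let $\theta_\infty$ be the limit of the gradient flow. By (6), its normalized parameters $w^*$ are those of the core, up to order and signs. Put $u^*=\log m^*$. Below, $c_0$ and $C$ are positive constants independent of $\eta$ and $t$, which may change from line to line.

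**Step 1: the loss controls $w$.** The derivative of $f$ at $w^*$ in a direction $\dot w$ is
$$\sum_c(1-\phi_c^2)J_c\,d_c+d_o,$$
where $d_c$ and $d_o$ are the direct changes of the preactivations and of the output. Each is affine in the features of the preceding layer, or in $x$.

Suppose that this derivative vanishes and that some hidden $d_c$ is nonzero. Take $c$ in the lowest such layer $l$. Over $\mathcal R_l$, the coefficient of $\phi_c^2$ is $-J_cd_c\ne0$, contradicting Lemma 1. So all $d_c$ and $d_o$ vanish. Linear independence of the features and of the inputs gives $\dot w=0$.

Thus $\nabla^2\mathcal E(w^*)\succ0$. For some $\delta>0$,
$$\mathcal E\asymp|w-w^*|^2\asymp|\nabla_w\mathcal E|^2\qquad\text{when }|w-w^*|\le2\delta.\tag{9}$$
In particular, gradient flow started near a global minimum has length $O(\sqrt{\mathcal E})$ and converges to a global minimum.

**Step 2: the charges control $u$.** Let $q_v$ be the squared norm of the incoming parameters of $v$, including $g_v$, minus the squared norm of its outgoing weights. Then $q=\nabla_uH$, where
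$$H(w,u)=\sum_{v\text{ hidden}}(1+\beta_v^2)e^{u_v}+\sum_{v',v}w_{v'v}^2e^{u_{v'}-u_v},$$
with $u=0$ on inputs and outputs.

The Hessian $\nabla_u^2H$ is positive definite. After decreasing $\delta$, every hidden neuron has a path to an output whose weights are bounded away from zero. Hence $H\ge c_0e^{\|u\|_\infty/D}$. It follows that $u\mapsto q$ is a diffeomorphism of Euclidean space, and that $(w,q)$ are smooth coordinates.

Let $H_*$ be the Legendre transform of $H(w^*,\cdot)$, and define
$$\Psi(q)=H_*(q)-u^*\cdot q+H(w^*,u^*),\qquad \hat u=\nabla H_*(q).$$
The function $\Psi$ is nonnegative and strictly convex, with gradient $\hat u-u^*$. It vanishes exactly when $\hat u=u^*$, so its sublevel sets are compact. On compact sets, $\Psi\asymp|\hat u-u^*|^2$ and $|u-\hat u|\le C|w-w^*|$.

By the rescaling symmetry, the first-order change of $q_v$ in an SGD step vanishes, as in Ref. [15]. Since $q_v$ is quadratic in $\theta$,
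$$q_v(\theta_{t+1})-q_v(\theta_t)=\eta_t^2\big(\|\nabla_{{\rm in}(v)}\ell\|^2-\|\nabla_{{\rm out}(v)}\ell\|^2\big),\tag{10}$$
where ${\rm in}(v)$ now includes $g_v$. By (7), the conditional mean of the right side is $-\eta_t^2\,\partial S/\partial u_v$.

**Step 3: a Lyapunov function.** Put $M=\Psi(q(\theta_\infty))+2$. Choose $\Lambda$ so that $\Lambda\mathcal E^2>M$ whenever $\delta\le|w-w^*|\le2\delta$. Define
$$V=\Lambda\mathcal E^2+\Psi(q),\qquad \mathcal K=\{|w-w^*|\le\delta,\ V\le M\}.$$
The set $\mathcal K$ is compact, and sample gradients are bounded on it. For small $\eta$, an iterate can therefore leave $\mathcal K$ only by having $V>M$.

Let $\theta_t\in\mathcal K$, and write $\mathbb E_t$ for conditional expectation. Taylor's formula and (9) give
$$\mathbb E_t\mathcal E_{t+1}-\mathcal E_t\le-c_0\eta_t\mathcal E_t+C\eta_t^2,\qquad |\mathcal E_{t+1}-\mathcal E_t|\le C\big(\eta_t\sqrt{\mathcal E_t}+\eta_t^2\big).$$
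Therefore
$$\mathbb E_t\mathcal E_{t+1}^2-\mathcal E_t^2\le-c_0\eta_t\mathcal E_t^2+C\eta_t^2\mathcal E_t+C\eta_t^4 .$$

Next, $S(w^*,u)=\mathcal S(e^u)$ is strongly convex in $u$ on bounded sets, and $\nabla_uS(w,u)=\nabla_uS(w^*,\hat u)+O(\sqrt{\mathcal E})$. By (10) and Young's inequality,
$$\mathbb E_t\Psi_{t+1}-\Psi_t=-\eta_t^2(\hat u-u^*)\cdot\nabla_uS+O(\eta_t^4)\le-c_0\eta_t^2\Psi_t+C\eta_t^2\mathcal E_t+C\eta_t^4 .$$
Add the two estimates. Since $\eta_t^2\mathcal E_t\le\lambda\eta_t\mathcal E_t^2+\eta_t^3/(4\lambda)$ for every $\lambda>0$, we obtain
$$\mathbb E_tV_{t+1}-V_t\le-c_0\eta_t\mathcal E_t^2-c_0\eta_t^2\Psi_t+C\eta_t^3,\qquad |V_{t+1}-V_t|\le C(\eta_t\mathcal E_t+\eta_t^2).\tag{11}$$

**Step 4: convergence.** At some finite time $T_0$, the gradient flow lies in the open set $\{|w-w^*|<\delta,\ V<M-1\}$. Let $t_0$ be the first step with $\sum_{t<t_0}\eta_t\ge T_0$. While SGD remains in a compact neighborhood of the flow, its accumulated noise up to step $t_0$ has variance $O(\eta)$. By Doob's and Grönwall's inequalities, $\theta_{t_0}$ lies in the same open set with probability tending to one.

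Condition on this event, and stop the process when it first leaves $\mathcal K$ after $t_0$. Since $\alpha>1/3$, we have $\sum_t\eta_t^3=O(\eta^3)$. Summing (11) up to the stopping time gives $\mathbb E\sum_t\eta_t\mathcal E_t^2\le C$. The martingale part of the stopped process $V_t$ therefore has total variance at most
$$C\,\mathbb E\sum_t\big(\eta_t^2\mathcal E_t^2+\eta_t^4\big)\le C\eta .$$
By Doob's inequality, it stays below $1/2$ with probability $1-O(\eta)$. For small $\eta$, the accumulated drift is also below $1/2$. On this event, the process never leaves $\mathcal K$.

A nonnegative supermartingale perturbed by a summable sequence converges almost surely, and its negative drift is summable [20]. On the event of no exit, (11) thus shows that $V_t$ converges and $\sum_t\eta_t^2V_t<\infty$. Since $\alpha\le1/2$, we have $\sum_t\eta_t^2=\infty$, so $V_t\to0$. Hence $w_t\to w^*$ and $u_t\to u^*$. The limit is the core with masses $m^*$, which is a ground state. ∎
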